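# The Price of Rounding in Multidimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many algorithms for packing $d$-dimensional boxes into unit cubes first enlarge the boxes to a few types. We ask how many bins this step must waste. Suppose that all sides but one of every box are rounded to a grid fixed before the instance is seen. If the sides are bounded below by a constant and have denominators at most $N$, we show that the best asymptotic loss is exactly $(3/2)^{d-1}$. A grid of $O(\log N)$ values comes within any $\epsilon$ of this factor, and no grid of fewer than $N/6-1$ values beats it.

For fixed $d$ and boxes of arbitrary size, without rotations, the construction gives a polynomial time algorithm that uses $((3/2)^{d-1}+\epsilon)\mathrm{Opt}+O(\log^{d-1}N)$ bins. The previous factors were $2.54$ for $d=3$ and about $1.691^{d-1}$ for $d\ge4$, with additive terms independent of $N$.

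We then show that looking at the input can help by an exponential factor. If all sides exceed $1/6$, some rounding to $O(1)$ types loses at most $1.495^d$, and if they exceed $1/4$, at most $1.43^d$. Without rotations, every rounding to $O(1)$ types can be forced to lose $(4/3)^{\lfloor d/2\rfloor}$.

**Keywords:** Geometric Bin Packing, Rounding, Configuration LP, Dual Feasible Functions, Approximation Algorithms.

## 1 Introduction

An instance $I$ of $d$-dimensional bin packing is a list of boxes, called items. Item $v$ has sides $s_1(v),\dots,s_d(v)\in(0,1]$. The items must be placed, axis-parallel and with disjoint interiors, into as few unit cubes as possible, and $\mathrm{Opt}(I)$ denotes this number. Throughout, $d\ge2$ is a constant, and items are not rotated unless we say so. An instance has *precision* $N\ge 2$ if every side is a fraction with denominator at most $N$.

The problem is easy, up to a small additive error, when there are few distinct items and none is thin. This suggests *rounding*: replace each item by a box that is at least as large in every coordinate, so that the new instance $\tilde I$ has few distinct boxes, or *types*. An algorithm that packs $\tilde I$ uses at least $\mathrm{Opt}(\tilde I)$ bins, however long it runs. We study how the ratio $\mathrm{Opt}(\tilde I)/\mathrm{Opt}(I)$ must grow with the dimension, and whether it matters that the rounded values are chosen after seeing $I$.

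**Related previous work.** For $d=1$, the linear grouping of Fernandez de la Vega and Lueker [11] loses only a factor $1+\epsilon$. For $d=2$ there is no asymptotic approximation scheme unless P=NP [3]. Jansen and Prädel [13] gave a rounding for $d=2$ with loss $3/2+\epsilon$, in which one side of each large item goes to a fixed grid and the other is grouped. Bansal and Khan [5] combined it with the Round-and-Approx method [2] to obtain the ratio $1+\ln1.5+\epsilon$.

Bansal and Khan also considered the limits of rounding in the plane. They call a rounding *input-agnostic* if one side of every large item goes to a fixed set of values. They proved that such a rounding loses $3/2$, provided identical items are treated alike, and pointed to dropping this proviso as a possible way around the bound. They also proved the folklore bound of $4/3$ for arbitrary roundings. For vector packing, rounding is known to lose a factor $d$ [4].

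In higher dimensions, Caprara [7] obtained the asymptotic ratio $T_\infty^{d-1}+\epsilon$ by harmonic rounding of $d-1$ sides, where $T_\infty\approx1.691$. Kar, Khan and Rau [14] improved this to $3T_\infty/2+\epsilon\approx2.54$ for $d=3$. We know of no published improvement for $d\ge4$. When $d$ is part of the input, the problem is hard to approximate within $d^{1-\epsilon}$ [15].

**Our Results.** For a finite set $G\subset(0,1]$, a *$G$-rounding* is a rounding in which every item has at least $d-1$ sides in $G$. The exempt side may depend on the whole instance, and identical items may be treated differently. Our main result determines the price of input-agnostic rounding in every dimension.

THEOREM 1.1. *The following hold both with and without orthogonal rotations.*

*(a) For all $\epsilon,\delta>0$ and $N$ there is a set $G$ of $O(\log N)$ values such that every instance $I$ of precision $N$ with all sides at least $\delta$ has a $G$-rounding $\tilde I$ with*
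$$\mathrm{Opt}(\tilde I)\le\big((3/2)^{d-1}+\epsilon\big)\mathrm{Opt}(I)+O(\log^{d-1}N).$$
*The hidden constants depend only on $d,\epsilon,\delta$.*

*(b) If $|G|<N/6-1$, then for every $m$ there is an instance of precision $N$, with all sides above $1/3$ and optimum $m$, whose $G$-roundings all need at least $(3/2)^{d-1}m$ bins.*

For $d=2$, part (b) removes the proviso from the bound of [5]. The proof of part (a) also handles thin items, and it is algorithmic.

THEOREM 1.2. *For fixed $d$ and $\epsilon>0$ there is a polynomial time algorithm that packs any instance $I$ of precision $N$, without rotations, into $((3/2)^{d-1}+\epsilon)\mathrm{Opt}(I)+O(\log^{d-1}N)$ bins.*

Remark: This improves the factors of [7, 14] for every $d\ge3$; for instance, it gives $2.25+\epsilon$ for $d=3$. Since the additive term grows with the bit length of a side, the factor is not an asymptotic ratio in the strict sense. However, precision is used only to ensure that no side lies in $(\frac12,\frac12+\frac1{2N})$. On instances that avoid a fixed window just above $1/2$, the additive term is constant.

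Next we show that input-sensitive rounding breaks the barrier of Theorem 1.1(b) by an exponential factor, on classes of instances where that barrier applies.

THEOREM 1.3. *For every $d$ there is a constant $T$ such that every instance $I$ with all sides above $1/6$ has a rounding to at most $T$ types with $\mathrm{Opt}(\tilde I)\le1.495^d\,\mathrm{Opt}(I)+2T$. If all sides exceed $1/4$, then $1.495$ can be replaced by $1.43$.*

The second factor is below $(3/2)^{d-1}$ for all $d\ge9$. The proof discards the layout of the optimal packing. It uses an entropy argument to show that the items of any well-filled bin can be recombined efficiently by guillotine cuts.

Finally, an exponential loss cannot be avoided.

THEOREM 1.4. *Without rotations, for every $m$ there is an instance with all sides above $1/3$ and optimum $m$ such that, for every $T$, every rounding to $T$ types needs at least $(4/3)^{\lfloor d/2\rfloor}(m-T)$ bins.*

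**Organization.** Section 2 collects standard tools. Section 3 proves Theorems 1.1(a) and 1.2, Section 4 proves Theorem 1.3, and Section 5 contains the lower bounds. A case analysis and a grouping argument are in the Appendix.

## 2 Preliminaries

**2.1 Configuration LP** Suppose there are $T$ types and type $t$ has demand $D_t$. A *configuration* is a multiset $C$ of types that fits in a bin, and $C_t$ is the multiplicity of $t$ in $C$. The configuration LP is
$$\min\Big\{\sum_Cx_C:\ \sum_CC_tx_C\ge D_t\ \ \forall t,\ \ x\ge0\Big\}.\tag{2.1}$$
A basic solution has at most $T$ nonzero entries, so rounding it up costs at most $T$ bins.

If all sides are bounded below by a constant, configurations have constant size, and there are $T^{O(1)}$ candidates. Each can be tested by trying, for every pair of boxes, all choices of a separating coordinate and an order. The LP can then be solved in polynomial time.

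**2.2 Packing small boxes** We use a standard extension of the shelf argument of Coffman et al. [8].

LEMMA 2.1. *Let $(2q+1)\theta<1$. Boxes of dimension $q$ with all sides at most $\theta$ and total volume $V$ can be packed in polynomial time into $V/(1-(2q+1)\theta)+1$ unit cubes.*

*Proof.* By greedy grouping, it suffices to show that volume at most $1-2q\theta$ fits in one cube. This is clear for $q=1$. For $q>1$, sort the boxes by non-increasing last side. Cut the list into maximal runs of base volume at most $1-2(q-1)\theta$. By induction each run forms a layer. Every run but the last has base volume above $1-(2q-1)\theta$. So the total height is at most $\theta+(1-2q\theta)/(1-(2q-1)\theta)\le1$. ∎

Consequently, arbitrary items of total volume $V$ fit in $2(6d)^dV+2^d$ bins. To see this, raise every side above $1/(6d)$ to 1, and apply the lemma separately for each set of remaining coordinates.

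**2.3 Dual feasible functions** A function $f:(0,1]\to[0,1]$ is *dual feasible* if $\sum_it_i\le1$ implies $\sum_if(t_i)\le1$.

LEMMA 2.2. (Fekete and Schepers [10]) *If a set $F$ of boxes fits in $[0,1]^n$ and $f_1,\dots,f_n$ are dual feasible, then $\sum_{v\in F}\prod_cf_c(s_c(v))\le1$.*

## 3 Input-agnostic rounding with loss $(3/2)^{d-1}$

**3.1 Technique** A probability measure $\mu$ on $[0,1]$ maps an open interval $J=(a,b)$ to the interval from $\mu[0,a]$ to $\mu[0,b)$, which has length $\mu(J)$. Disjoint intervals have disjoint images. Hence, applying one measure in each coordinate turns a packing into another packing.

Some items shrink and are lost, while others grow enough to hold several rounded copies of themselves. Extra copies are useful because they count towards the demands in (2.1). We construct six measures that together give every interval four rounded copies, so each coordinate costs $6/4$. The starting point is the idea of [13] to create slack by clearing a strip and packing the removed items separately.

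**3.2 The six measures** We may assume that $1/\epsilon\ge6d$ and $1/\delta\ge2$ are integers. Put
$$\eta=\epsilon\delta/24,\qquad\gamma=\eta\delta/100,\qquad\tau=\epsilon\delta\gamma^{d-1},\qquad\delta'=\epsilon\tau.$$
Both $\eta$ and $1/6$ are multiples of $\gamma$. A side is *large* if it is at least $\delta$, and *tiny* if it is at most $\delta'$.

Let $X$ consist of the multiples of $\gamma$ in $[0,1]$ and the points $\frac16-\gamma2^{-j}$ for $1\le j\le\lceil\log_2N\rceil$. Our grid is
$$G=\big(X\cup\{1-3x:x\in X\}\big)\cap(0,1].$$
For large $s$, let $\bar s$ be the least element of $G$ that is at least $s$, so that $\bar s\le s+\gamma$. For tiny $s$, let $\bar s=\gamma$.

Draw $\omega$ uniformly from $(0,1)$. The *sample point* of the interval $((j-1)\gamma,j\gamma)$ is $(j-\omega)\gamma$. Consider the following probability measures.

| | density | atoms |
|---|---|---|
| $U^\circ$ | $1+\eta$ on $[\eta,1-\eta]$ | the remaining mass at $\frac12$ |
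| $K^\circ$ | $\frac52$ on $[\frac13+\eta,\frac23-\eta]$ | mass $\frac16+5\eta$ at $\frac12$ |
| $P^\circ$ | $1+\eta$ on $[\eta,\frac13]$, and $\frac32$ on $[\frac13,\frac12-\eta]$ | mass $\eta$ at $\eta$, and the remaining mass at $\frac13$ |

We obtain $U,K,P$ by keeping these atoms and moving the continuous mass of each interval $((j-1)\gamma,j\gamma)$ to its sample point.

To define the fourth measure $Q$, cut $[0,\frac13]$ into cells at the points of $X$. The cell $(x,x')$ contributes mass $3(x'-x)$, placed

- at $\eta$, if $x\le\eta$;
- at $x$, if $\frac16-2\gamma\le x\le\frac16$;
- at the sample point $x-\omega\gamma$ otherwise.

Finally, $P'$ and $Q'$ are the reflections of $P$ and $Q$ about $1/2$.

We say that $\mu$ gives an interval $J$ of length $s$ exactly $\lfloor\mu(J)/\bar s\rfloor$ *copies*. A tiny interval is *safe* if its distance from every multiple of $1/6$ is at least $2\eta$.

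LEMMA 3.1. *Let $J\subseteq[0,1]$ be an open interval of length $s\notin(\frac12,\frac12+\frac1{2N})$. If $s$ is large, then $U,K,P,Q,P',Q'$ together give $J$ at least 4 copies. If $J$ is tiny and safe, they give it at least $4s/\gamma$ copies in expectation.*

The proof is in Appendix A.1.

**3.3 The algorithm** We call the last side of an item its *height*. The constants hidden in $O(\epsilon)$ depend only on $d$.

1. **Classification.** Let $\delta_0=\epsilon$, and let $\delta_{i+1}$ be the value of $\delta'$ for $\delta=\delta_i$. For some $i<d/\epsilon$, the items with a side in $(\delta_{i+1},\delta_i)$ have at most an $\epsilon$ fraction of the total volume. Pack them into $O(\epsilon)\mathrm{Opt}+2^d$ bins as in Section 2.2, and set $\delta=\delta_i$. Every remaining side is large or tiny.

2. **Containers.** Associate with item $v$ a *container* with base $\bar s_1(v)\times\dots\times\bar s_{d-1}(v)$. Its height is $\tau$ if $s_d(v)$ is tiny, and for now $s_d(v)$ otherwise. The *load* $\sigma(v)\le1$ is the product, over the tiny sides of $v$, of the side divided by the corresponding container side. Load times container volume is at most $2^d\mathrm{vol}(v)$.

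3. **Grouping the heights.** Let $q=1/(\epsilon\delta)$. For each base, list the items with that base and large height in order of non-increasing height. Represent them by consecutive half-open intervals of lengths $\sigma(v)$, filling some $[0,S)$. For $0\le j<q$, *segment $j$* is $[jS/q,(j+1)S/q)$, and $H_j$ is the height of the item at position $jS/q$. If the interval of $v$ starts in segment $j$, raise its container to height $H_j$.

4. **Packing.** There are now $T=O(\log^{d-1}N)$ container types. Let $D_t$ be the total load of type $t$. Apply Lemma 2.1 in the tiny coordinates, with $\theta=\epsilon$, to put the items of type $t$ into $(1+O(\epsilon))D_t+1$ containers. Compute an optimal basic solution of (2.1), scale it by $1+O(\epsilon)$, round it up, and add one bin per type. These bins hold all the containers.

LEMMA 3.2. *The LP in step 4 has value at most $((3/2)^{d-1}+O(\epsilon))\mathrm{Opt}(I)+O(T)$.*

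*Proof.* Give each bin of an optimal packing weight $(3/2)^{d-1}$. We transform it at random into a configuration, and take the expectation as a fractional solution. This solution may fall short of some demands. A bin filled with a grid of equal containers is at least $2^{-d}$ full, so missing containers of total volume $V$ can be supplied at cost $2^dV$. It therefore suffices to bound the missing volume by $O(\epsilon)\mathrm{Opt}+T$.

*The first $d-1$ coordinates.* Delete the items that have an unsafe tiny projection on one of these coordinates. Their volume is at most $36d\eta$ per bin, so they account for missing volume $O(\epsilon)\mathrm{Opt}$.

In each of the $d-1$ coordinates, independently, draw $\omega$ and apply one of the six measures chosen uniformly. Subdivide the image of each item into its copies. This gives disjoint boxes, each with the base of the item's container and the item's own height. By Lemma 3.1 and independence, the expected weighted number of boxes obtained from $v$ is at least the product of $s_c(v)/\gamma$ over its tiny sides with $c<d$. This product is $\sigma(v)$ if the height is large, and $\sigma(v)\tau/s_d(v)$ if it is tiny.

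*Tiny heights.* Cut the bin into layers of height $\tau$, and choose a uniformly random horizontal hyperplane in each. Whenever the hyperplane meets a box of tiny height, create a container with the same base that spans the layer. Then remove the boxes of tiny height. The new containers are pairwise disjoint, and $v$ receives at least $\sigma(v)$ of them in weighted expectation.

A new container can overlap a box of large height only if that box begins or ends inside the layer. There are at most $\gamma^{1-d}/\delta$ such boxes in the bin. Discarding the new containers in the affected layers loses volume at most $2\tau\gamma^{1-d}/\delta=2\epsilon$ per bin.

*Large heights.* Fix a base. The items assigned to $H_j$ have total load at most $S/q+1$. For $j\ge1$, every item meeting segment $j-1$ has height at least $H_j$. Distribute the boxes of each item among the segments it meets, in proportion to the overlap, and shorten those of segment $j-1$ to height $H_j$. This supplies $S/q$ containers of that height, apart from the deleted items already counted.

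What is still missing is one container per type, and $S/q$ containers of height $H_0$ for each base. Since all heights lie in $[\delta,1]$, the latter have volume at most $2^d\epsilon$ times that of the items with this base. ∎

Theorem 1.2 follows after rescaling $\epsilon$.

For Theorem 1.1(a), skip step 1 and use the given $\delta$. There are no tiny sides, so the containers form a $G$-rounding of $I$, and step 4 packs it. If rotations are allowed, first orient the items as in an optimal packing.

## 4 Input-sensitive rounding with a smaller base

In this section all sides exceed $1/6$.

**4.1 Staged patterns** We define a *staged pattern* on a set $C$ of coordinates recursively. If $C$ is empty, it is a multiset of at most one box. Otherwise it is a multiset of boxes that, for some $c\in C$, can be partitioned into nonempty *slabs* such that:

- each slab is a staged pattern on $C\setminus\{c\}$;
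- the thicknesses of the slabs sum to at most 1, where the thickness of a slab is the largest $c$-th side in it.

Different slabs may choose different coordinates next. A staged pattern on all $d$ coordinates fits in a bin, and such patterns can be rounded almost for free.

LEMMA 4.1. *For all $d$ and $\epsilon>0$ there is a $T$ with the following property. Suppose that staged patterns made of copies of items of $I$, with total weight $m$, fractionally cover every item. Then $I$ has a rounding to at most $T$ types with $\mathrm{Opt}(\tilde I)\le(1+\epsilon)m+2T$.*

This is repeated linear grouping; see Appendix A.2.

For a set $F$ of boxes with weights $w_v>0$, let $M(F)$ be the largest weight of a staged pattern made of copies of boxes of $F$. The dual of the covering problem in Lemma 4.1 maximizes the total item weight, subject to every staged pattern having weight at most 1. Hence a cover of weight $B^d\,\mathrm{Opt}(I)$ exists as soon as
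$$\sum_{v\in F}w_v\le B^dM(F)\tag{4.2}$$
for every weighted set $F$ that fits in one bin.

**4.2 An entropy inequality** The *class* of a side $s$ is $k(s)=\lfloor1/s\rfloor$. Fix positive numbers $\pi_k$ summing to 1, one for each class that occurs, and put
$$\kappa(s)=1+\ln(1/\pi_{k(s)}),\qquad k_v=\prod_ck(s_c(v)),\qquad\kappa_v=\sum_c\kappa(s_c(v)).$$
Let $\alpha(\lambda)=\lambda-1+e^{-\lambda}$. Then $\alpha(0)=0$ and $\alpha+\alpha'=\lambda$.

A grid of $k_v$ copies of $v$ is a staged pattern, so $M(F)\ge\max_vw_vk_v$. This is the bound behind harmonic rounding. The next lemma replaces the maximum by an $\ell_{1/\lambda}$ norm, at a cost that is only quadratic in $\lambda$. The idea of differentiating in the exponent to expose an entropy is borrowed from Gross [12].

LEMMA 4.2. *Let $F$ be a nonempty weighted set of boxes packed in $[0,1]^n$, and let*
$$Z_F(\lambda)=\sum_{v\in F}\frac1{k_v}\Big(w_vk_ve^{-\alpha(\lambda)\kappa_v}\Big)^{1/\lambda}.$$
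*Then $Z_F(\lambda)^\lambda\le M(F)$ for all $\lambda\in(0,1]$.*

*Proof.* We use induction on $n$. For $n=0$ there is a single box and equality holds.

Let $n\ge1$ and $L(\lambda)=\lambda\ln Z_F(\lambda)$. As $\lambda\to0$, $L(\lambda)$ tends to $\ln\max_vw_vk_v\le\ln M(F)$. If the lemma fails, then $L$ attains its maximum over $(0,1]$ at a point $\lambda$ with
$$e^{L(\lambda)}>M(F)\qquad\text{and}\qquad L'(\lambda)\ge0.$$
Fix this $\lambda$. Let $p$ be the probability distribution on $F$ proportional to the terms of $Z_F(\lambda)$, and let $H(p)$ be its entropy. Expectations below are over $v\sim p$. Differentiation gives
$$L'(\lambda)=H(p)-\mathbb E\ln k_v-\alpha'(\lambda)\,\mathbb E\kappa_v.\tag{4.3}$$

For a coordinate $c$, let $M_c(t)$ be the largest weight of a staged pattern on the other coordinates, made of copies of boxes with $s_c\le t$. Such patterns can be stacked as slabs, so $f_c=M_c/M(F)$ is dual feasible. Lemma 2.2 and Gibbs' inequality give
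$$H(p)\le-\sum_c\mathbb E\ln f_c(s_c(v)).\tag{4.4}$$

We now bound $f_c$ from below. Let $t$ be the $c$-th side of some box, and let $k=k(t)$. Let $q_c(t)$ be the $p$-mass of the boxes whose $c$-th side has class $k$ and is at most $t$. The open projection of each such box on coordinate $c$ contains one of the $k$ points $j/(k+1)$, $1\le j\le k$. So some hyperplane cuts through a set of these boxes of mass at least $q_c(t)/k$.

Their cross-sections form a packing $F'$ in dimension $n-1$. Dropping coordinate $c$ multiplies each of their terms by $k\,(e^{\alpha(\lambda)\kappa(t)}/k)^{1/\lambda}$. By induction,
$$M_c(t)\ge M(F')\ge Z_{F'}(\lambda)^\lambda\ge e^{L(\lambda)}\,q_c(t)^\lambda\,e^{\alpha(\lambda)\kappa(t)}/k.$$
Since $e^{L(\lambda)}>M(F)$, we obtain
$$-\ln f_c(t)<\ln k(t)-\alpha(\lambda)\kappa(t)+\lambda\ln(1/q_c(t)).\tag{4.5}$$

Let $P_k$ be the probability that $s_c(v)$ has class $k$. Within a class, $q_c$ is a cumulative sum of probabilities. Hence
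$$\mathbb E\ln\frac1{q_c(s_c(v))}\le\sum_k\int_0^{P_k}\ln\frac1u\,du=1+\sum_kP_k\ln\frac1{P_k}\le\mathbb E\,\kappa(s_c(v)),$$
where the last step is Gibbs' inequality again. Together with (4.3)–(4.5), this gives
$$L'(\lambda)<\big(\lambda-\alpha(\lambda)-\alpha'(\lambda)\big)\mathbb E\kappa_v=0,$$
a contradiction. ∎

**4.3 Proof of Theorem 1.3** Take $\lambda=1/4$ and write $\alpha=\alpha(1/4)$, so that $4\alpha/3<0.0385$. Lemma 4.2 reads
$$\sum_vw_v^4k_v^3e^{-4\alpha\kappa_v}\le M(F)^4.$$
Put $W_k=(e/\pi_k)^{0.0385}/k$. By Hölder's inequality,
$$\sum_vw_v\le M(F)\Big(\sum_v\frac{e^{4\alpha\kappa_v/3}}{k_v}\Big)^{3/4}\le M(F)\Big(\sum_v\prod_cW_{k(s_c(v))}\Big)^{3/4}.$$
Suppose that $\sum_iW_{k(t_i)}\le\Omega$ for all admissible sides $t_i$ with $\sum_it_i\le1$. Then $W_{k(\cdot)}/\Omega$, extended by zero to shorter sides, is dual feasible. Lemma 2.2 gives (4.2) with $B=\Omega^{3/4}$. It remains to choose $\pi$ and compute $\Omega$.

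*Sides above $1/6$.* Take $\pi=(0.6,\,0.02,\,0.2,\,0.16,\,0.02)$. Then
$$(W_1,\dots,W_5)\le(1.060,\ 0.605,\ 0.369,\ 0.279,\ 0.242).$$

- A side of class 1 leaves room less than $1/2$. This holds either one side of class 2, or at most two sides of class at least 3, not both of class 3. The sum is at most $1.060+0.369+0.279=1.708$.
- Two sides of class 2 leave room for at most one more side, of class at least 3. The sum is at most $1.579$.
- Otherwise, use $W_{k(t)}\le1.476\,t$ for classes 3 to 5. The sum is at most $0.605+\frac23\cdot1.476=1.589$.

Thus $B=1.708^{3/4}<1.4941$.

*Sides above $1/4$.* Take $\pi=(0.64,\,0.32,\,0.04)$, so that $(W_1,W_2,W_3)\le(1.058,\ 0.543,\ 0.393)$. A side of class 1 admits at most one other side, giving at most $1.601$. Otherwise there are at most three sides, at most two of them of class 2, giving at most $1.479$. Thus $B=1.601^{3/4}<1.424$.

In both cases, Lemma 4.1 with a small enough $\epsilon$ completes the proof. ∎

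## 5 Lower bounds for rounding

Both constructions use *long* sides $\frac12+x$ and *short* sides $\frac12-x$, where $0<x<1/6$. For a rounded item $v$ placed in a bin, let $S_v$ be the set of coordinates in which its original side is short.

Every open projection of $v$ contains $1/3$ or $2/3$. Put $y_c(v)=0$ if the projection on coordinate $c$ contains $1/3$, and $y_c(v)=1$ otherwise. Any two items in a bin are *separated* in some coordinate $c$, meaning that their projections on $c$ are disjoint. In that case their bits $y_c$ differ.

**Proof of Theorem 1.1(b).** There are at least $N/6-1$ multiples of $1/N$ in $(\frac12,\frac23)$. So we can choose $x$ such that $\frac12\pm x$ are multiples of $1/N$ and neither is in $G$. Cut the unit cube at $\frac12+x$ in every coordinate, and take $m$ copies of the $2^d$ pieces. The optimum is $m$.

Give item $v$ weight $2^{-|S_v|}$, which does not depend on its orientation. The total weight is $(3/2)^dm$. We show that after any $G$-rounding, a bin holds weight at most $3/2$.

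At most one side of each item is unchanged by the rounding. Call its coordinate, if there is one, *free* for that item. Associate with $v$ the subcube
$$C_v=\{y\in\{0,1\}^d:\ y_c=y_c(v)\text{ for all }c\in S_v\},$$
whose density equals the weight of $v$.

Suppose that $C_u$ and $C_v$ intersect, and that $u$ and $v$ are separated in $c$. They are not both short in $c$, since their bits differ. Their rounded sides sum to at most 1. So one is long, the other is short, and $c$ is free for both. In particular, no point lies in three subcubes: the three items would share their free coordinate and have pairwise different bits there.

Now let $y\in C_u\cap C_v$, where $u$ is long and $v$ is short in their free coordinate $c$. Flip bit $c$ of $y$ to obtain $y'\in C_u$. Every other item $w$ whose subcube meets $C_u$ is short in $c$, with $y_c(w)=1-y_c(u)=y_c$. Hence $C_u$ is the only subcube containing $y'$.

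Thus $y'$ determines $u$, and with it $c$ and $y$. The doubly covered points therefore inject into the singly covered points, so there are at most $2^{d-1}$ of them. We conclude that $\sum_v|C_v|\le\frac32\cdot2^d$, as required. ∎

The next proof takes a product of the four-rectangle packing used in [5], with the same parameter in every factor. The linear algebra argument is the one used to bound Sperner capacities [6, 1]. A similar gap of $4^n$ against $3^n$ separates fooling sets from rank [9].

**Proof of Theorem 1.4.** Let $n=\lfloor d/2\rfloor$. With $\ell=\frac12+x$ and $s=\frac12-x$, the rectangles
$$[0,\ell]\times[0,s],\qquad[\ell,1]\times[0,\ell],\qquad[s,1]\times[\ell,1],\qquad[0,s]\times[s,1]$$
form a packing. Its $n$-th Cartesian power has $4^n$ boxes. If $d$ is odd, give each a last side of 1.

The instance consists of these boxes for $m$ distinct rational values of $x$. Write $x_v$ for the parameter of item $v$. Items in one bin have distinct vectors $(y_1,\dots,y_{2n})$, so the optimum is exactly $m$. Each $S_v$ contains one coordinate from every pair $\{2i-1,2i\}$, and each combination $(x_v,S_v)$ occurs $2^n$ times.

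Fix a rounding to $T$ types. For each type and each of the $2^n$ sets $S$, consider the items of that type with $S_v=S$, and delete those with the smallest parameter. At least $4^n(m-T)$ items remain. The rounded box of a remaining item $v$ also contains an item with the same short coordinates and a smaller parameter. So all its sides are strictly greater than $\frac12-x_v$.

List the remaining items of one bin in order of non-decreasing parameter, and let $v$ precede $u$. In a coordinate outside $S_u$, their rounded sides sum to more than $(\frac12+x_u)+(\frac12-x_v)\ge1$. They are therefore separated in a coordinate of $S_u$. It follows that the polynomial
$$g_u(y)=\prod_{c\in S_u}\big(1-y_c(u)-y_c\big)$$
vanishes at $y(v)$ for every earlier $v$, and is nonzero at $y(u)$.

These polynomials are thus linearly independent. Each of their monomials contains at most one variable from each pair, so they span a space of dimension at most $3^n$. A bin holds at most $3^n$ remaining items, and the theorem follows. ∎

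## 6 Final Remarks

Theorem 1.1 shows that the constant $3/2$ of [13, 5] is the exact cost of each coordinate rounded to a small fixed grid. The grid has logarithmic size because of a single situation in Appendix A.1, where a side just above $1/2$ must fit next to three sides just below $1/6$. We do not know whether a grid of constant size can achieve $(3/2)^{d-1}+\epsilon$.

For unrestricted rounding of items with sides above $1/4$, without rotations, the base of the exponential lies between $\sqrt{4/3}\approx1.155$ and $1.43$. It would be interesting to determine it. We have not proved a base below $3/2$ when sides of length at most $1/6$ are allowed. The obstacle in Section 4.3 is that such a side can fit next to sides of classes 1 and 2.

## A Appendix

**A.1 Proof of Lemma 3.1**

*Tiny intervals.* A safe tiny interval contains a sample point with probability $s/\gamma$. If it lies in $(0,\frac13)$, it then gets $1,1,3$ copies from $U,P,Q$. If it lies in $(\frac13,\frac12)$, it gets $1,2,1$ copies from $U,K,P$. The right half is symmetric.

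*Two rules for large intervals.* Moving mass to the sample points changes the measure of an interval by at most $5\gamma$. So, for $j\le3$, a measure $\mu$ gives $J$ at least $j$ copies in either of two situations:

- $\mu^\circ(J)\ge js+8\gamma$, where we put $Q^\circ=Q$;
- $J$ is *full* for $\mu$, meaning $\mu(J)=1$, and $js\le1$. Here we use that $1/j\in G$.

Recall that $8\gamma=0.08\eta\delta$ and $\eta\le\delta/24$.

*Bounds for $P$ and $Q$.* From the table, $P^\circ[0,t]\le t+\eta/3$ for $t<\frac13$. For $\frac13<t<\frac12-\eta$,
$$P^\circ[0,t)=1-\tfrac32(\tfrac12-\eta-t)\ge2t+\eta,$$
and $P^\circ[0,t)=P[0,t)=1$ for $t\ge\frac12-\eta$.

The measure $Q$ is supported on $[\eta,\frac13)$ and has three properties.

- (Q1) $Q[0,t)\ge3\bar t$ for $\delta\le t\le\frac13$.
- (Q2) $Q[0,t]\le3t+6\gamma$ for all $t\ge 0$.
- (Q3) If $0\le t\le\frac16-\frac1{2N}$, then $Q[0,t]=3x\le t+\frac13$ for some $x\in X$.

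Property (Q1) holds because every cell that starts before $t$ has its mass before $t$. Property (Q2) holds because no mass moves left by more than $2\gamma$.

For (Q3), the masses of the cells keep their order, so $Q[0,t]=3x$ with $x\in X$. Put $h=\frac16-t$. If $h\ge3\gamma$, the bound follows from (Q2). Otherwise $x$ is the first point of $X$ after $t$. The points of $X$ just below $\frac16$ are at distances $3\gamma,2\gamma,\gamma,\gamma/2,\dots$ from it, and the last distance is less than $\frac1{2N}\le h$. So $\frac16-x\ge h/2$, and $3x\le\frac12-h=t+\frac13$.

*The cases.* Let $J=(a,b)$ and $r=1-b$. By symmetry assume $a\le r$.

First, $U$ gives one copy whenever $a\ge\eta$ or $b>\frac12$. If $a\ge\eta$, then $U^\circ(J)\ge s+\eta\delta$. If $r<\eta$, then $J$ is full. If $a<\eta\le r<\frac12$, then $U^\circ(J)=1-(1+\eta)(r-\eta)\ge s+\eta/2$. So we need four copies from the other measures in cases 1 and 2, and three in cases 3 to 8.

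1. **$a<\eta$ and $b\le\frac13$.** We have $P^\circ(J)=b+\eta(b-\eta)$, so $P$ gives one copy. By (Q1), $Q$ gives three.

2. **$a<\eta$ and $\frac13<b\le\frac12$.** Either $J$ is full for $P$, or $P^\circ(J)\ge2b+\eta$. Also $J$ is full for $Q$. Each of the two measures gives two copies.

3. **$a\ge\eta$ and $b\le\frac13$.** We have $P^\circ(J)=(1+\eta)s$ and $Q(J)\ge3s-6\gamma$. So $P$ gives one copy and $Q$ gives two.

4. **$\eta\le a<\frac13<b\le\frac12$.** Here $P^\circ(J)\ge2b-a-\eta/3\ge2s+2\eta/3$, which gives two copies. If $\frac13-a\ge s/2$, then $Q(J)\ge\frac32s-6\gamma$. Otherwise $K^\circ(J)\ge\frac52(\frac s2-\eta)$. Either way there is a third copy.

5. **$a\ge\frac13$ and $b\le\frac12$.** We have $K^\circ(J)\ge\frac52(s-\eta)$ and $P^\circ(J)\ge\frac32(s-\eta)$. So $K$ gives two copies and $P$ gives one.

6. **$a\ge\frac13$ and $b>\frac12$.** Now $s\le\frac13$. If $r\le\frac13+\eta$, then $J$ is full for $K$. Otherwise
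$$K^\circ(J)\ge\tfrac52(s-\eta)+\tfrac16+5\eta\ge3s+\tfrac52\eta.$$
So $K$ gives three copies.

7. **$a<\frac13\le r<\frac12$.** Put $z=r-\frac13$, so that $s=\frac23-a-z$. Since $P^\circ(J)\ge s+r-\eta/3$, the measure $P$ gives one copy. So does $K$: the interval is full if $z\le\eta$, and otherwise $K^\circ(J)=1-\frac52(z-\eta)\ge s+\frac1{12}$. We need one more copy.

   - If $z>\eta$, then by (Q2),
   $$\big(K^\circ(J)-2s\big)+\big(Q(J)-s\big)\ge\tfrac z2+\tfrac52\eta-6\gamma\ge16\gamma.$$
   So $K$ gives a second copy or $Q$ gives one.
   - If $z\le\eta$ and $s\le\frac12$, then $K$ gives a second copy.
   - If $z\le\eta$ and $s>\frac12$, then $s\ge\frac12+\frac1{2N}$, so $a\le\frac16-\frac1{2N}$. By (Q3), $Q(J)=1-3x\ge\frac23-a\ge s$ with $x\in X$. Since $1-3x\in G$, the measure $Q$ gives a copy.

8. **$r<\frac13$.** The interval is full for $K$, which gives one copy. If $a<\eta$, it is also full for $P$ and $Q$. Otherwise $P^\circ(J)\ge s+r-\eta/3\ge s+2\eta/3$, and the same holds for the reflected measure because $a\ge\eta$. Then $P$ and $P'$ give one copy each. ∎

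**A.2 Proof of Lemma 4.1** We prove the following claim by induction on $n$.

*Given staged patterns on $n$ coordinates with total weight $m$, there are at most $T_n(\epsilon)$ types, and staged patterns of these types with total weight at most $(1+\epsilon)m$, such that the weighted occurrences of the old boxes can be matched fractionally to occurrences of types that contain them.*

For $n=0$, one type suffices. For $n\ge1$, treat separately the patterns that first use coordinate $c$, and let $m_c$ be their weight. A pattern has at most five slabs. Lay all the slabs along a line in order of non-increasing thickness, giving each a length equal to the weight of its pattern. The total length is some $\ell\le5m_c$.

Cut the line into $q=\lceil10/\epsilon\rceil$ equal segments, splitting weights where necessary, and let $t_j$ be the largest thickness in segment $j$. Apply the induction hypothesis with $\epsilon/10$ to the slabs of segment $j$, and give every resulting box the $c$-th side $t_j$. This yields new slabs of thickness $t_j$ and total weight at most $(1+\epsilon/10)\ell/q$.

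For each segment but the first, weight up to $\ell/q$ of its new slabs can take the places of the old slabs of the preceding segment, since those are at least as thick. Every other new slab becomes a pattern of its own. This adds weight at most $\ell/q+\epsilon\ell/10\le\epsilon m_c$. The claim follows with $T_n(\epsilon)=nq\,T_{n-1}(\epsilon/10)$.

Now take $n=d$ and $T=T_d(\epsilon)$. Every item is fractionally assigned to types that contain it, and no type receives more than its supply in the new patterns. By integrality of flows, we can assign each item to a single type while exceeding each supply by at most 1. The resulting rounding has a solution of (2.1) of value at most $(1+\epsilon)m+T$. By Section 2.1 it can be packed into $(1+\epsilon)m+2T$ bins. ∎
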